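# An Elementary Analysis of Generalized Condorcet Winner Identification in Multi-dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Haddenhorst, Bengs and Hüllermeier (NeurIPS 2021) showed that their Dvoretzky–Kiefer–Wolfowitz tournament (DKWT) finds the generalized Condorcet winner among $m$ arms with $m/(kh^2)$ queries of size $k$, up to logarithmic factors, where $h$ is an unknown gap. We give a short proof of this theorem from first principles. It covers the unchanged algorithm, including the instance-wise guarantee. In place of the Dvoretzky–Kiefer–Wolfowitz–Massart theorem, it uses one application of Markov's inequality. We also give a self-contained proof of the accompanying instance-wise lower bound. The accompanying worst-case lower bound turns out to be false as stated. We prove that it holds after multiplication by $\max\{1/k,h,k/m\}$, and that the corrected bound is sharp up to a constant factor.

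## 1 Introduction

In a multi-armed bandit problem, a learner explores a finite set of alternatives through noisy observations. In the multi-dueling variant, it selects $k$ arms at a time and is told only which of them won. An arm that is a most likely winner of every $k$-set containing it is called a *generalized Condorcet winner* (GCW). The task is to find this arm with prescribed confidence and few queries.

The main theorem of Haddenhorst, Bengs and Hüllermeier [4, Thm. 6.2, refined in Thm. E.1] bounds the number of queries that their algorithm DKWT needs for this task. The difficulty is to estimate all $k$ winning probabilities of a set without the factor $\ln k$ that a union bound would cost. In [4], this is done by invoking the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's constant.

We instead add up the function $e^x+e^{-x}-2$ over the $k$ scaled estimation errors. Because this function vanishes at zero, the expected contribution of an arm is bounded by a multiple of its winning probability. These probabilities sum to one, so $k$ never appears. The complete proof of the main theorem is Appendix A, and it uses no external result.

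The near-optimality of DKWT is deduced in [4] from a lower bound [4, Thm. 5.2] with an instance-wise part and a worst-case part. We prove the first in full. We refute the second and replace it by the sharp statement.

Section 2 reviews earlier work, and Section 3 sets up the problem and summarizes the results. Section 4 treats a single query set. Sections 5 and 6 contain the lower and upper bounds for general $m$, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

The closest work is [4]. DKWT is due to its authors, and so is the outline of analyzing one query set first and then taking a union bound over the tournament. Their treatment of an unknown gap adapts [11]. The case $m=k$ is sequential mode estimation [14, 5]. For $k=2$, finer instance-wise bounds have since been obtained in [12] by more elaborate algorithms.

Deviation bounds that do not depend on the number of categories are well known, and we are aware of three routes to them. The first is the DKW inequality [2, 8], of which a short proof appears in [10]. The second, the simplest of the three, combines a second-moment estimate with McDiarmid's inequality (see [7]). It thus rests on a martingale decomposition and Hoeffding's lemma. The third sums high moments over the categories and imports estimates for binomial central moments [7]. Like the third route, we bound a maximum by a sum, but we need only the variance of a Bernoulli variable. The hyperbolic cosine is a familiar test function in concentration arguments, for example in [9]. What we contribute here is the proof, not the order of the bound.

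Our lower bounds use the change-of-measure principle of [6], which we prove in the form needed. Swapping two winning probabilities and counting each query at most $k-1$ times is the argument of [4], which builds on [13]. The algorithm behind our counterexample follows median elimination [3], and discarding half of each query set also occurs in [1]. The factor $1/k+h$ appears in [4] for mode estimation and for Plackett–Luce models. We know of no earlier correction of the general worst-case bound.

## 3 The GCW Identification Problem

### 3.1 Probability Models and Gaps

Let $2\le k\le m$, and let $[m]_k$ be the family of $k$-subsets of $[m]=\{1,\dots,m\}$. The **gap** $h(\mathbf p)$ of a probability vector $\mathbf p$ is its largest entry minus its second largest entry. If the gap is positive, $\operatorname{mode}(\mathbf p)$ denotes the index of the largest entry.

A **probability model** $\mathbf P$ assigns to each $S\in[m]_k$ a distribution $\mathbf P_S$ on $S$. Put $h(\mathbf P)=\min_S h(\mathbf P_S)$. Arm $i$ is a **GCW** if $\mathbf P_S(i)\ge \mathbf P_S(j)$ whenever $i,j\in S$.

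Let $\mathcal C^0$ consist of the models that have a GCW and satisfy $h(\mathbf P)>0$. For $h\in(0,1)$, let $\mathcal C^h$ consist of those among them with $h(\mathbf P)\ge h$. In [4], these classes are denoted $PM_k^m(\exists\mathrm{GCW}\wedge\Delta^0)$ and $PM_k^m(\exists\mathrm{GCW}\wedge\Delta^h)$. In such a model the GCW is unique and is the mode of every set containing it. We abbreviate $m_S=\operatorname{mode}(\mathbf P_S)$.

### 3.2 Problem Formulation

At time $t$, an algorithm chooses $S_t\in[m]_k$, adaptively and possibly at random, and observes a fresh sample $X_t\sim\mathbf P_{S_t}$. After $T$ queries it stops and names an arm. It is **$\gamma$-correct** on a class, for $\gamma\in(0,1)$, if for every model in the class it stops and names the GCW with probability at least $1-\gamma$.

Logarithmic factors inside $\mathcal O(\cdot)$ are read as being at least $1$. The bound of [4] needs this convention as well, for instance when $m=k$.

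### 3.3 Overview of Results

Table 1 relates our results to those of [4]. Throughout,

$$\rho=\max\{1/k,\;h,\;k/m\}.$$

*Table 1: Statements of [4] and their counterparts.*

| Statement in [4] | Outcome | Reference |
|---|---|---|
| Guarantee for DKWT (Thms. 6.2, E.1) | proved in full | Thm. 6.1 |
| Instance-wise lower bound (Thm. 5.2) | proved in full | Thm. 5.1(i) |
| Worst-case lower bound (Thm. 5.2) | false; true and sharp with a factor $\rho$ | Thms. 5.1(ii), 6.2 |

## 4 The Single Bandit Case $m=k$

With only one query set, the task is to find the mode of a distribution $\mathbf p$. All the concentration needed for DKWT is contained in the following lemma.

**Lemma 4.1.** *Let $\hat{\mathbf p}$ be the empirical distribution of $n$ independent samples from $\mathbf p$, and let $\eta\in(0,1]$. Then*

$$\mathbb P\big(\|\hat{\mathbf p}-\mathbf p\|_\infty\ge\eta/2\big)\le\frac{8}{e^{n\eta^2/4}-1}.$$

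*In particular, this probability is at most $\delta\in(0,1)$ if $n\ge 8\ln(4/\delta)/\eta^2$.*

Since the gap is unknown, the procedure of [4] tries successively finer accuracies.

> **Algorithm 1** Mode identification [4, Algs. 1 and 2]
>
> **Input:** $\delta\in(0,1)$ and sample access to $\mathbf p$. For phases $r=1,2,\dots$:
>
> 1. Put $h_r=2^{-r-1}$, $\delta_r=6\delta/(\pi^2r^2)$ and $n_r=\lceil 8\ln(4/\delta_r)/h_r^2\rceil$.
> 2. Compute the empirical distribution $\hat{\mathbf p}$ of $n_r$ fresh samples.
> 3. If some $i$ satisfies $\hat p_i>\max_{j\ne i}\hat p_j+h_r$, return $i$.

For $h\in(0,1]$, let $r(h)$ be the least integer $r\ge1$ with $2^{-r}\le h$. The cost $t(h,\delta)=\sum_{r\le r(h)}n_r$ of the first $r(h)$ phases is nonincreasing in $h$.

**Proposition 4.2.** *Let $h=h(\mathbf p)>0$. With probability at least $1-\delta$, Algorithm 1 returns $\operatorname{mode}(\mathbf p)$ after at most $t(h,\delta)$ samples. Moreover,*

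$$t(h,\delta)\le\frac{192}{h^2}\ln\frac{7\log_2^2(2/h)}{\delta}.$$

Both statements are proved in Appendix A.

## 5 Lower Bounds for General $m$

We write $\mathrm{KL}(\mathbf p,\mathbf q)=\sum_{j:p_j>0} p_j\ln(p_j/q_j)$. The next theorem is proved in Appendix B.

**Theorem 5.1.** *Consider an algorithm that is $\gamma$-correct on $\mathcal C^h$, and put $\kappa=\ln(1/(2.4\gamma))$.*

*(i) Let $\mathbf P\in\mathcal C^h$ have only positive winning probabilities. Let $\mathbf P_S^{[l]}$ arise from $\mathbf P_S$ by exchanging the entries of $l$ and $m_S$. Then*

$$\mathbb E_{\mathbf P}[T]\ge\frac{\kappa}{k-1}\sum_{l\ne\mathrm{GCW}(\mathbf P)}\ \min_{S:\,l\in S\setminus\{m_S\}}\frac1{\mathrm{KL}(\mathbf P_S,\mathbf P_S^{[l]})}.$$

*(ii) In the worst case,*

$$\sup_{\mathbf P\in\mathcal C^h}\mathbb E_{\mathbf P}[T]\ge\rho\,\frac{m(1-h^2)}{4kh^2}\,\kappa.$$

Part (i) is the instance-wise assertion of [4, Thm. 5.2]. The worst-case assertion made there is (ii) without the factor $\rho$. Corollary 6.3 shows that this factor cannot be dropped.

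## 6 Upper Bounds for General $m$

DKWT carries the winner of each round into the next, where it meets new opponents.

> **Algorithm 2** DKWT [4, Alg. 3]
>
> **Input:** $\gamma\in(0,1)$. Put $R=\lceil m/(k-1)\rceil$ and choose any $B_1\in[m]_k$. For rounds $s=1,\dots,R$:
>
> 1. Run Algorithm 1 on $\mathbf P_{B_s}$ with $\delta=\gamma/R$, and call its output $i_s$.
> 2. If $s<R$, form $B_{s+1}$ from $i_s$ and $k-1$ other arms, using as many previously unseen arms as possible.
>
> Return $i_R$.

**Theorem 6.1 (Main theorem).** *Let $\mathbf P\in\mathcal C^0$ and $h=h(\mathbf P)$. With probability at least $1-\gamma$, DKWT returns the GCW, the sets $B_1,\dots,B_R$ cover $[m]$, and*

$$T\le\sum_{s=1}^R t\big(h(\mathbf P_{B_s}),\gamma/R\big)\le\frac{576\,m}{kh^2}\ln\frac{21\,m\log_2^2(2/h)}{k\gamma}.\tag{1}$$

The right-hand side of (1) lies in

$$\mathcal O\Big(\frac{m}{kh^2}\,\ln\frac mk\,\Big(\ln\ln\frac1h+\ln\frac1\gamma\Big)\Big),$$

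which is the bound of [4, Thm. 6.2]. The instance-wise bound of [4, Thm. E.1] is the maximum of the middle expression over all covers of $[m]$ by $R$ query sets, with $r(\cdot)$ replaced by $\lceil\log_2(3/\cdot)\rceil-1$. That number is at least $r(\cdot)$, so the instance-wise bound follows too.

We now turn to optimality. At most a quarter of the arms in a query set can have winning probability above $4/k$. The win counts of the others have small variance, so these arms are cheap to separate from the GCW. Discarding half of a set can therefore cost much less than finding its mode.

> **Algorithm 3** Elimination with a known gap
>
> **Input:** $\gamma,h\in(0,1)$. Put $F=[m]$ and $v=h+8/k$. For stages $r=1,2,\dots$, as long as $|F|>k$:
>
> 1. Choose $\lfloor |F|/k\rfloor$ disjoint $k$-subsets of $F$, and query each $\lceil4vh^{-2}\ln(2^{r+3}/\gamma)\rceil$ times.
> 2. For each subset, delete from $F$ its $\lfloor k/2\rfloor$ arms with the fewest wins in this stage, breaking ties arbitrarily.
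>
> Query a $k$-set containing $F$ a further $\lceil8\ln(8/\gamma)/h^2\rceil$ times, and return an arm with the most wins in these queries.

**Theorem 6.2.** *Algorithm 3 is $\gamma$-correct on $\mathcal C^h$, and it always satisfies*

$$T\le279\,\rho\,\frac{m}{kh^2}\ln\frac{512}{\gamma}.$$

**Corollary 6.3.** *For $h\le1/2$ and $\gamma\le1/4$, the optimal worst-case expected sample complexity on $\mathcal C^h$ is*

$$\Theta\Big(\Big(\frac{m}{k^2h^2}+\frac{m}{kh}+\frac1{h^2}\Big)\ln\frac1\gamma\Big).$$

*The worst-case assertion of [4, Thm. 5.2] fails, for example, at $k=10^4$, $m=10^8$, $h=10^{-4}$, $\gamma=0.01$.*

No change of constant repairs that assertion, since $\rho=1/k\to0$ along $m=k^2$, $h=1/k$. The invalid step is in display (19) of [4]. The expected query frequencies of an adaptive algorithm depend on the model, but there they are replaced by one weight vector chosen before the model. The bound for $k=2$ in [4, Cor. F.4] uses only the instance-wise part and is unaffected.

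**Remark 6.4.** If every query set has gap exactly $h$, then DKWT makes at least $m\ln(4/\gamma)/(2kh^2)$ queries with probability at least $1-3\gamma$. Up to logarithmic factors, its worst-case cost therefore exceeds the rate in Corollary 6.3 by the factor $\min\{k,1/h,m/k\}$. In particular, DKWT is nearly optimal for bounded $k$, but not uniformly in $k$.

Theorem 6.2, Corollary 6.3 and Remark 6.4 are proved in Appendix C. None of them is needed for the main theorem.

## 7 Conclusion

The guarantee for DKWT follows, with the algorithm's original parameters, from a Bernoulli variance, convexity and Markov's inequality. The fact that winning probabilities sum to one removes the dependence on $k$ from the deviation bound. The same fact makes the general problem easier than was claimed in [4], by the factor $\rho$. Algorithm 3 takes the gap as input, and we have not determined the exact cost of adapting to an unknown gap.

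## A Proofs for Section 4 and Theorem 6.1

*Proof of Lemma 4.1.* Put $a=e^{n\eta^2/4}$. The variable $D_j=n(\hat p_j-p_j)$ is a sum of $n$ independent centered variables in $[-1,1]$, each of variance $v_j=p_j(1-p_j)\le1/4$. We use $e^u\le1+u+u^2$ for $|u|\le1$, and then the convexity of $x\mapsto a^x$ on $[0,1]$:

$$\mathbb E\,e^{\pm\eta D_j}\le(1+\eta^2v_j)^n\le a^{4v_j}\le1+4v_j(a-1).$$

Since $\sum_jv_j\le1$, the sum of nonnegative terms

$$Z=\sum_j\big(e^{\eta D_j}+e^{-\eta D_j}-2\big)$$

has expectation at most $8(a-1)$. If some $|D_j|\ge n\eta/2$, then $Z\ge(a-1/a)^2\ge(a-1)^2$. By Markov's inequality, this has probability at most $8/(a-1)$.

If $n\ge8\ln(4/\delta)/\eta^2$, then $a\ge16/\delta^2$, and so $8/(a-1)\le\delta$. ∎

*Proof of Proposition 4.2.* By Lemma 4.1 and $\sum_r\delta_r=\delta$, with probability at least $1-\delta$ every executed phase $r$ has $\|\hat{\mathbf p}-\mathbf p\|_\infty<h_r/2$. On this event, phase $r$ estimates every difference $p_i-p_j$ with error less than $h_r$. An arm that leads empirically by more than $h_r$ is therefore the true mode. Conversely, the true mode has such a lead once $2h_r\le h$, which holds for $r=r(h)$. This proves the first claim.

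For the second, note that $2^{r(h)}\le2/h$. For $r\le r(h)$ we thus have

$$n_r\le9\cdot4^{r+1}\ln\big(7\log_2^2(2/h)/\delta\big).$$

Now sum over $r$, using $\sum_{r\le r(h)}4^{r+1}\le\frac{16}{3}\,4^{r(h)}\le\frac{64}{3h^2}$. ∎

*Proof of Theorem 6.1.* Each round uses fresh samples, so Proposition 4.2 applies conditionally on the history before that round. By a union bound, with probability at least $1-\gamma$ every round $s$ returns $\operatorname{mode}(\mathbf P_{B_s})$ within $t(h(\mathbf P_{B_s}),\gamma/R)$ queries.

On this event every arm enters some round, because $k+(R-1)(k-1)\ge m$. Once the GCW has entered, it wins every round and is carried forward, so it is returned. The second inequality in (1) follows from the monotonicity of $t$, the bound in Proposition 4.2, and $R\le3m/k$. ∎

## B Proof of Theorem 5.1

We may assume $\gamma<1/2.4$, and $\mathbb E_{\mathbf P}[T]<\infty$ for each base model $\mathbf P$ below, since otherwise there is nothing to prove.

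Fix $\mathbf P\in\mathcal C^h$; the modes $m_S$ always refer to $\mathbf P$. Let $T_l$ count the queries $S$ with $l\in S\setminus\{m_S\}$. Then

$$T_l\le T\qquad\text{and}\qquad\sum_lT_l=(k-1)T.\tag{2}$$

For $l\ne\mathrm{GCW}(\mathbf P)$, call $\mathbf Q\in\mathcal C^h$ an **$l$-alternative** if its GCW is $l$, each $\mathbf Q_S$ has the same support as $\mathbf P_S$, and $\mathbf Q_S=\mathbf P_S$ unless $l\in S\setminus\{m_S\}$.

**Lemma B.1** (cf. [6])**.** *Every $l$-alternative satisfies $\mathbb E_{\mathbf P}[T_l]\cdot\max_S\mathrm{KL}(\mathbf P_S,\mathbf Q_S)\ge\kappa$.*

*Proof.* Let $L=\sum_{t\le T}\ln\big(\mathbf P_{S_t}(X_t)/\mathbf Q_{S_t}(X_t)\big)$. The summands are bounded, $T$ is integrable, and both $\{t\le T\}$ and $S_t$ are determined before $X_t$ is drawn. Conditioning term by term gives

$$\mathbb E_{\mathbf P}[L]=\mathbb E_{\mathbf P}\sum_{t\le T}\mathrm{KL}(\mathbf P_{S_t},\mathbf Q_{S_t})\le\mathbb E_{\mathbf P}[T_l]\max_S\mathrm{KL}(\mathbf P_S,\mathbf Q_S).$$

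Put $b=(1-\gamma)/\gamma>1$. Let $W=b$ if the algorithm outputs $\mathrm{GCW}(\mathbf P)$, and $W=1/b$ otherwise. The probability of a terminating transcript under $\mathbf Q$ is $e^{-L}$ times its probability under $\mathbf P$. Correctness under $\mathbf Q$ therefore gives

$$\mathbb E_{\mathbf P}[We^{-L}]\le\mathbb E_{\mathbf Q}[W]\le\gamma b+(1-\gamma)/b=1.$$

By Jensen's inequality and correctness under $\mathbf P$,

$$\mathbb E_{\mathbf P}[L]\ge\mathbb E_{\mathbf P}[\ln W]\ge(1-2\gamma)\ln b.$$

It remains to check that $f(\gamma)=(1-2\gamma)\ln b-\kappa$ is nonnegative. We have $f(\gamma)=(1-2\gamma)\ln(1-\gamma)+2\gamma\ln\gamma+\ln2.4$. Hence $f''\ge4$ on $(0,1/2)$, $f(1/3)>0.007$ and $|f'(1/3)|<0.12$. It follows that $f>0.007-0.12^2/8>0$. ∎

*Proof of Theorem 5.1.* **Part (i).** For $l\ne\mathrm{GCW}(\mathbf P)$, replace $\mathbf P_S$ by $\mathbf P_S^{[l]}$ whenever $l\in S\setminus\{m_S\}$. The result is an $l$-alternative. Apply Lemma B.1, sum the resulting bounds on $\mathbb E_{\mathbf P}[T_l]$, and use (2).

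**Part (ii).** We use two models, together with the inequality $\mathrm{KL}(\mathbf p,\mathbf q)\le\sum_{j:q_j>0}(p_j-q_j)^2/q_j$ for distributions with equal supports. The latter follows from $\ln x\le x-1$.

First, let $\mathbf P_S$ put mass $(1+h)/2$ on the smallest element of $S$ and $(1-h)/2$ on the second smallest. This model lies in $\mathcal C^h$ and has GCW $1$. Exchanging the two masses on every set containing both $1$ and $2$ gives a $2$-alternative. Its divergences are at most

$$\frac{2h^2}{1-h}+\frac{2h^2}{1+h}=\frac{4h^2}{1-h^2}.$$

Lemma B.1 and $T\ge T_2$ yield $\mathbb E_{\mathbf P}[T]\ge(1-h^2)\kappa/(4h^2)$. This is (ii) with $k/m$ in place of $\rho$.

Second, let $\mathbf P_S=(1-h)\,\mathrm{Unif}(S)+h\,\mathbf e_{\min S}$, where $\mathbf e_j$ is the point mass at $j$. This model also lies in $\mathcal C^h$ and has GCW $1$. Put $\theta=2h/(1+h)$ and fix $l\ne1$. Whenever $l\in S\setminus\{\min S\}$, replace $\mathbf p=\mathbf P_S$ by $\mathbf q=(1-\theta)\mathbf p+\theta\mathbf e_l$.

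In $\mathbf q$, arm $l$ leads by $\theta-(1-\theta)h=h$. We thus obtain an $l$-alternative, and $q_l\ge\max\{1/k,h\}$. Moreover,

$$\mathrm{KL}(\mathbf p,\mathbf q)\le\frac{\theta^2(1-p_l)}{1-\theta}+\frac{\theta^2(1-p_l)^2}{q_l}=\frac{\theta^2(1-p_l)}{(1-\theta)\,q_l}\le\frac{4h^2}{(1-h^2)\max\{1/k,h\}}.$$

Lemma B.1 and (2) now give

$$\mathbb E_{\mathbf P}[T]\ge\frac{m-1}{k-1}\cdot\frac{(1-h^2)\max\{1/k,h\}}{4h^2}\,\kappa.$$

Since $(m-1)/(k-1)\ge m/k$, this is (ii) with $\max\{1/k,h\}$ in place of $\rho$. The two models together prove the claim. ∎

## C Remaining Proofs for Section 6

*Proof of Theorem 6.2.* **Correctness.** Suppose that the GCW $i$ belongs to a set $S$ queried in stage $r$, and condition on the earlier stages. Write $\mathbf p=\mathbf P_S$, and call an arm $j\in S\setminus\{i\}$ *light* if $p_j\le4/k$.

For a light arm $j$, put $g=p_i-p_j\ge h$ and $Y=\mathbf 1_{\{X=j\}}-\mathbf 1_{\{X=i\}}$, where $X\sim\mathbf p$. With $\lambda=h/(2v)\le1/2$, the inequality $e^u\le1+u+u^2$ gives

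$$\mathbb E\,e^{\lambda Y}\le1-\lambda g+\lambda^2(g+2p_j)\le1-\lambda h+\lambda^2v\le e^{-h^2/(4v)}.$$

By independence and Markov's inequality, $j$ wins at least as often as $i$ in this stage with probability at most $\gamma2^{-r-3}$.

If $i$ is deleted, all $\lceil k/2\rceil$ retained arms of $S$ have won at least as often as $i$. Fewer than $k/4$ arms have mass above $4/k$, so at least $k/4$ of the retained arms are light. The expected number of light arms that win at least as often as $i$ is at most $k\gamma2^{-r-3}$. By Markov's inequality, $i$ is deleted in stage $r$ with probability at most $\gamma2^{-r-1}$.

Hence $i$ survives all stages with probability at least $1-\gamma/2$. In that case, Lemma 4.1 with $\eta=h$ and $\delta=\gamma/2$ shows that the last step returns $i$ with probability at least $1-\gamma/2$.

**Sample complexity.** Each stage deletes $\lfloor|F|/k\rfloor\lfloor k/2\rfloor\ge\frac{|F|}{2k}\cdot\frac k3=|F|/6$ arms. Stage $r$ therefore queries at most $(5/6)^{r-1}m/k$ sets. Absorbing the ceilings, we obtain

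$$T\le\frac{5vm}{kh^2}\sum_{r\ge1}\Big(\frac56\Big)^{r-1}\ln\frac{2^{r+3}}\gamma+\frac9{h^2}\ln\frac8\gamma\le\Big(\frac{30vm}{k}+9\Big)\frac1{h^2}\ln\frac{512}\gamma,$$

because the series equals $6\ln(512/\gamma)$. The claim follows from $v\le9\rho$ and $1\le\rho m/k$. ∎

*Proof of Corollary 6.3.* The rate follows from Theorems 5.1(ii) and 6.2. For the stated parameters we have $\rho=10^{-4}$. In units of $m/(kh^2)$, Algorithm 3 then makes at most $0.0279\ln(51200)<0.31$ queries. The assertion in [4] would require at least $\frac14(1-10^{-8})\ln(1/0.024)>0.93$. ∎

*Proof of Remark 6.4.* Consider a phase of Algorithm 1 with $h_r\ge4h$. Since the gap is $h$, this phase can return an arm only if $\|\hat{\mathbf p}-\mathbf p\|_\infty>(h_r-h)/2\ge3h_r/8$. By Lemma 4.1 with $\eta=3h_r/4$, this has probability at most $8/(4/\delta_r-1)\le3\delta_r$.

Summing over phases and rounds shows that, with probability at least $1-3\gamma$, no round ends before a phase with $h_r<4h$. Such a phase costs at least $\ln(4/\gamma)/(2h^2)$ queries, and DKWT stops only after $R\ge m/k$ rounds. The remaining assertions follow by comparison with Theorem 6.1 and Corollary 6.3. ∎
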